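# Validating smooth dimension reduction models with a single estimating equation under a randomly perturbed covariate density

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The validated information criterion judges a dimension reduction model by evaluating its estimating equations after an arbitrary direction has been added. We ask whether this step can reveal a lack of fit that the equations themselves cannot detect. For spherically symmetric covariates on a ball, every finite system built from fixed functions of the covariates and of the response misses some smooth regression, whichever directions are added. We show that this behaviour is exceptional. Let the covariates have compact convex support, and let their log density be a smooth function plus a Matérn process with differentiable paths and arbitrarily small variance. Then, with probability one, a single least squares equation detects every underfitted model of codimension at least two along almost every added direction, simultaneously for all regression functions with sufficiently many derivatives. Moreover, the squared equation, averaged over directions, lies between constant multiples of two powers of the lack of fit. This yields a consistent estimator of any structural dimension smaller than the number of covariates, with no coverage condition and no restriction on the roots of the equation. For a given smooth positive density on such a support, the same conclusions hold after random reweighting.

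*Some key words:* Dimension reduction; Estimating equation; Exhaustiveness; Gaussian process; Linearity condition; Structural dimension; Validated information criterion.

## 1. INTRODUCTION

Let $X$ be a vector of $p$ covariates, $Y$ a response, and $m(x)=E\{g(Y)\mid X=x\}$ for a given real function $g$. Sufficient dimension reduction seeks the smallest number $d$ of linear combinations of $x$ that determine $m(x)$. For $g(Y)=Y$ these combinations span the central mean space (Cook & Li, 2002), which is also the central space when $Y$ is binary. The number $d$ is called the structural dimension.

One group of methods obtains $d$ as the rank of a matrix of low-order moments (Li, 1991; Li & Wang, 2007; Luo & Li, 2021). These methods need the linearity condition on the covariates, together with a coverage condition stating that the moments miss no direction. Least squares, for instance, supplies only one direction (Li & Duan, 1989). A second group avoids coverage conditions by using an infinite family of test functions (Zhu & Zeng, 2006) or by comparing the prediction errors of fitted regressions (Xia et al., 2002; Huang & Chiang, 2017; Yu et al., 2026).

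Estimating equations remove the linearity condition from the first group (Li & Dong, 2009; Ma & Zhu, 2012). However, an underfitted model can solve its own equations exactly, so their quadratic form is not a measure of fit. Ma & Zhang (2015) therefore proposed the validated information criterion, which evaluates the equations after adding a direction to the fitted space. They proved consistency when the population equations have at most one root, or finitely many, in each dimension up to $d$. They also remarked, without proof, that one added direction suffices even without this condition, apart from an event of probability zero.

Both points are delicate. The least squares equations, viewed as equations for a subspace, always have a one-dimensional root and have infinitely many roots of each dimension from $2$ to $p-1$; see § 4. The root condition is thus unavailable for them. To see that the remark can fail as well, let $X$ be uniform on the unit ball, let $p\geq3$, and take $m(x)=x_1+x_2^2$, so that $d=2$. If $P$ is the projection on any space containing the first coordinate axis, then
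$$
E[m(X)\{X-E(X\mid PX)\}]=(I_p-P)E\{Xm(X)\}=0 .
$$
The single-index model based on $X_1$ therefore survives every enlargement.

Our aim is to find out whether such failures belong to the equations or to the covariate distribution. We show that, for sufficiently smooth regressions, they disappear under an arbitrarily small random perturbation of a smooth positive density on a compact convex set. After the perturbation, one scalar equation detects every underfitted model of dimension at most $p-2$, and its validated quadratic form is a measure of lack of fit. The exceptional set of perturbations does not depend on the regression function, which may be chosen with full knowledge of the density. To our knowledge, no fixed finite system of unconditional estimating equations has been shown to be exhaustive in this sense.

The closest work we know is that of Cornacchia et al. (2025). They show that a random shift of normal covariates makes the first moment informative for a single-index link that is fixed in advance. A first moment still gives only one direction, and their exceptional set of shifts depends on the link. Finitely many unconditional moments need not identify a conditional model (Domínguez & Lobato, 2004), and the standard remedy is to vary the test function over a rich family (Bierens, 1990; Stinchcombe & White, 1998). Here the test function is fixed and only the conditioning space varies. Our result is also related in spirit to the generic completeness of conditional expectation operators (Chen et al., 2014; Andrews, 2017). The proof borrows the comparison of covering numbers with small probabilities from embedding theory (Sauer et al., 1991; Hunt & Kaloshin, 1999), and a decoupling device for quadratic forms of the kind used by Costello et al. (2006).

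## 2. VALIDATED QUADRATIC FORM

We use the parameterization and the expansion of Ma & Zhang (2015). Let $0\leq k\leq p-2$ be the working dimension and put $l=p-k-1$. For $v\in\mathbb R^l$, write
$$
\beta=\begin{pmatrix}I_k\\ \beta^{\rm U}\\ \beta^{\rm L}\end{pmatrix},\qquad
\gamma=\begin{pmatrix}I_k&0\\0&1\\ \beta^{\rm L}-v\beta^{\rm U}&v\end{pmatrix},
$$
where $\beta^{\rm U}$ is $1\times k$ and $\beta^{\rm L}$ is $l\times k$. When $k=0$, $\beta$ is empty and $\gamma=(1,v^{\rm T})^{\rm T}$. The span of $\gamma$ contains that of $\beta$, and the spans given by two different vectors $v$ intersect exactly in the span of $\beta$.

For a real function $a(x)$, the mean of the estimating function of Ma & Zhu (2012) in the enlarged model is
$$
\Psi(\beta,v)=E\big([a(X)-E\{a(X)\mid\gamma^{\rm T}X\}][g(Y)-E\{g(Y)\mid\gamma^{\rm T}X\}]\big)
=E\{{\rm cov}(a,m\mid\gamma^{\rm T}X)\}. \tag{1}
$$
Here and below, $a$ and $m$ stand for $a(X)$ and $m(X)$ inside moments. The choice $a(x)=x_p$ gives one component of the least squares equations. Define the validated quadratic form and the lack of fit by
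$$
Q(\beta)=\int_{[0,1]^l}\Psi(\beta,v)^2\,{\rm d}v,\qquad R(\beta)=E\{{\rm var}(m\mid\beta^{\rm T}X)\}.
$$
The model given by $\beta$ is correct if and only if $R(\beta)=0$, and then $\Psi(\beta,v)=0$ for all $v$. The difficulty in the converse is that a covariance can vanish through cancellation.

The following informal argument indicates why cancellation cannot persist as $v$ varies. Multiply the covariate density by $1+\eta b(x)\cos(\lambda u^{\rm T}x)$, with $\eta$ small and $\lambda$ large. If $u$ is not close to the span of $\gamma$, this ripple averages out on each section $\{x:\gamma^{\rm T}x=t\}$. If $u$ lies in the span, the cosine is constant on each section, and $\Psi$ changes by about
$$
-\tfrac12\eta^2E\{{\rm cov}(a,b\mid\gamma^{\rm T}X)\,{\rm cov}(m,b\mid\gamma^{\rm T}X)\}.
$$
For $b=\xi_1a+\xi_2m$, the coefficient of $\xi_1\xi_2$ in this expectation is
$$
E\{{\rm var}(a\mid\gamma^{\rm T}X)\,{\rm var}(m\mid\gamma^{\rm T}X)+{\rm cov}(a,m\mid\gamma^{\rm T}X)^2\},
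$$
in which nothing can cancel. A random density contains ripples in all directions, so different vectors $v$ act as separate tests of the model. There are too few smooth functions for any of them to pass all these tests by accident.

## 3. LACK OF FIT AND SELECTION CONSISTENCY

Let $C^s$ be the class of functions on $\mathbb R^p$ whose partial derivatives of orders $0,\ldots,s$ are continuous and bounded, and let $\|\cdot\|_s$ be the largest of their supremum norms. We impose the following conditions.

*Condition 1.* The density of $X$ is proportional to $\exp\{q(x)+W(x)\}$ on a compact convex set $K$ with nonempty interior, and is zero elsewhere.

*Condition 2.* The function $W$ is a realization of a centred Gaussian process on $K$ with Lipschitz paths. For some integer $\kappa\geq1$ and constant $C_W$, the reproducing kernel Hilbert space $\mathcal H$ of the process contains the restriction of every $b\in C^\kappa$, and $\|b\|_{\mathcal H}\leq C_W\|b\|_\kappa$.

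*Condition 3.* On $K$, the functions $q$, $a$ and $m$ agree with members of $C^s$, where $s=pr$ and $r=32\kappa+15$.

Conditions 1 and 2 describe a logistic Gaussian process density (Lenk, 1988). A Matérn process of smoothness $\nu>1$ and any positive variance satisfies Condition 2 with any integer $\kappa\geq\nu+p/2$. Indeed, its paths have continuous derivatives of all orders below $\nu$, and $\mathcal H$ is the Sobolev space of order $\nu+p/2$ (van der Vaart & van Zanten, 2011). The density can thus have any prescribed finite number of derivatives and be arbitrarily close to a uniform density. Condition 3 asks that the regression be smoother than the density; it holds for all infinitely differentiable functions. Throughout this section, expectations and probabilities are computed with $W$ held fixed.

**THEOREM 1.** *Under Conditions 1 and 2, for almost every $W$ the following statements hold simultaneously for all $q$, $a$ and $m$ satisfying Condition 3, all $k\leq p-2$ and all $\beta$.*

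(i) *For almost every $v\in\mathbb R^l$, $\Psi(\beta,v)=0$ if and only if ${\rm var}(a\mid\gamma^{\rm T}X)\,{\rm var}(m\mid\gamma^{\rm T}X)=0$ almost surely.*

(ii) *If $a(x)=x_p$ and $R(\beta)>0$, then $\Psi(\beta,v)\neq0$ for almost every $v$.*

(iii) *Let $a(x)=x_p$ and $\zeta=2r(p+3)$. For each $M$ there is a finite constant $C=C(M,W)$ such that*
$$
C^{-1}R(\beta)^{\zeta}\leq Q(\beta)\leq CR(\beta) \tag{2}
$$
*whenever $\|q\|_s$, $\|m\|_s$ and $|\beta|$ are at most $M$.*

All proofs are in the Appendix. Part (ii) gives a setting in which the remark of Ma & Zhang (2015) is correct. Its proof uses only that $a$ is nonconstant on the sections of $K$, so it also covers $a(x)=x_p^2$, which gives one entry of the semiparametric principal Hessian equations. Since the null set of paths does not depend on $m$, the function $g$ may depend on the covariate density, as it does in semiparametric sliced inverse regression, provided that Condition 3 holds.

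We now turn to $n$ independent observations $(X_i,Y_i)$ and take $a(x)=x_p$. Partition $\mathbb R^{k+1}$ into cubes of side $h=n^{-1/(2p)}$. Let $\bar a_i$ be the average of $a(X_j)$ over those $j$ for which $\gamma^{\rm T}X_j$ lies in the same cube as $\gamma^{\rm T}X_i$. For a penalty $\alpha_n>0$, put
$$
\hat\Psi(\beta,v)=\frac1n\sum_{i=1}^n\{a(X_i)-\bar a_i\}g(Y_i),\qquad
{\rm VIC}(k)=n\inf_\beta\int_{[0,1]^l}\hat\Psi(\beta,v)^2\,{\rm d}v+k\alpha_n .
$$
The infimum is over all orderings of the covariates and all $\beta$ with entries in $[-1,1]$. This covers every $k$-dimensional subspace, as one sees by placing first the rows of a basis matrix that form a largest minor. For $k=p-1$ we set $\hat\Psi=0$.

Let $\hat d$ minimize ${\rm VIC}(k)$ over $0\leq k\leq p-1$. Let $\rho$ be the smallest lack of fit among subspaces of dimension less than $d$, with $\rho=\infty$ if $d=0$.

**THEOREM 2.** *Suppose that Conditions 1–3 hold, $E\{g(Y)^2\}<\infty$ and $d\leq p-1$. For almost every $W$, the following statements hold for all such regressions.*

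(i) *For each $M$ there is a constant $C=C(M,W)$ such that*
$$
{\rm pr}(\hat d\neq d)\leq C(n^{1-1/p}/\alpha_n)^{1/2}
$$
*whenever $\|q\|_s$, $\|m\|_s$ and $E\{g(Y)^2\}$ are at most $M$ and $n\rho^\zeta\geq C\alpha_n$. In particular, ${\rm pr}(\hat d=d)\to1$ for every fixed regression if*
$$
\alpha_n/n\to0,\qquad \alpha_n/n^{1-1/p}\to\infty. \tag{3}
$$

(ii) *Let $\hat\beta_{(k)}$ be estimators that converge in probability to nonrandom matrices for $k<d$. If $d\leq p-2$, suppose also that $\hat\beta_{(d)}=\beta_{(d)}+O_{\rm p}(h)$, where $R(\beta_{(d)})=0$. Under (3), for almost every choice of the vectors $v_0,\ldots,v_{p-2}$, the minimizer of $n\hat\Psi(\hat\beta_{(k)},v_k)^2+k\alpha_n$ equals $d$ with probability tending to one.*

The choice $\alpha_n=n/\log n$ satisfies (3). Part (i) needs no preliminary estimator, and with $\alpha_n=n^{1-1/(2p)}$ it allows $\rho$ to decrease as a small power of $n$. Part (ii) retains the original form of validation, with one added direction for each $k$.

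The perturbation can also be supplied by the analyst. Suppose that the true density is proportional to $\exp(q)$ on $K$, with $q\in C^s$ unknown. Generate $W$ once and attach the weight $\exp\{W(X_i)\}$ to observation $i$, both in $\bar a_i$ and in $\hat\Psi$. Weighting leaves $m$ unchanged and alters $R$ by at most a bounded factor. The weighted population equation is a positive multiple of (1) under Condition 1, so Theorem 1 applies. The proof of Theorem 2 is unchanged once the weights are attached to the empirical and population measures. A single realization of $W$ serves for all $q$ and $m$, including the example in § 1.

## 4. COUNTEREXAMPLES

The next result shows that neither the enlargement, the exceptional set of vectors $v$, nor the perturbation can be removed from Theorem 1. Write $P_T$ for the orthogonal projection on a subspace $T$.

**PROPOSITION 1.** *Let $X$ have a positive Lipschitz density on $K$.*

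(i) *For every Lipschitz $m$, each subspace of dimension $k\leq p-2$ is contained in a subspace $T$ of dimension $k+1$ such that $E\{{\rm cov}(X,m\mid P_TX)\}=0$.*

(ii) *Given $k\leq p-2$, $\beta$, finitely many bounded functions $a$ and finitely many vectors $v$, there is an infinitely differentiable $m$ of structural dimension $k+1$ for which all the corresponding values of $\Psi(\beta,v)$ are zero.*

(iii) *Let $X$ be spherically symmetric and $1\leq k\leq p-2$. Given finitely many bounded functions $a$, there is an infinitely differentiable $m$ of structural dimension $k+1$ such that $E\{{\rm cov}(a,m\mid P_TX)\}=0$ for each of them and for every subspace $T$ containing the first $k$ coordinate axes.*

Part (i) with $k=0$ shows that the least squares equations always accept some single-index model. For $k\geq1$ it gives infinitely many roots, because finitely many proper subspaces cannot cover $\mathbb R^p$. In Theorem 2, all evidence for a second or later direction therefore comes from validation. Part (ii) shows that no finite list of vectors $v$ validates a given $\beta$ against all regressions. Part (iii) shows that under spherical symmetry, the standard setting for the linearity condition, neither more equations of the form (1) nor deeper enlargements remove the failure.

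Our results concern identification and consistency, and we make no claim about performance in small samples. The exponents $s$ and $\zeta$ are large and have not been optimized, and the penalty in (3) exceeds the logarithmic penalty of Ma & Zhang (2015). Theorem 1 does not certify any particular unweighted density, and we do not know whether it extends to regression functions as rough as the density.

## APPENDIX

### *Notation and preliminary lemmas*

Fix $k$ and $M\geq1$. Let $\Theta$ be the set of $\theta=(q,a,m,\beta)$ for which $\|q\|_s$, $\|a\|_s$, $\|m\|_s$ and $|\beta|$ are at most $M$, and let $v\in[-M,M]^l$. Positive constants $C$ and $c$, and those implicit in $O(\cdot)$, may change from line to line. In the lemmas they depend only on $M$, $K$, $p$, $\kappa$ and $C_W$, unless stated otherwise. Let $\|b\|_{\rm L}$ be the sum of the supremum norm and the Lipschitz constant of $b$ on $K$, and call $b$ regular if $\|b\|_{\rm L}\leq C$.

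Write $x=(x',z)$ with $z\in\mathbb R^l$. Then $t=\gamma^{\rm T}x=x'+\Gamma z$ for a bounded matrix $\Gamma$, and $t_{k+1}=x_{k+1}+v^{\rm T}z$. For a function $b$ on $K$, extended by zero, let
$$
I(b)(t)=\int b(t-\Gamma z,z)\,{\rm d}z .
$$
This function has bounded support, and $\int I(b)\,{\rm d}t=\int b\,{\rm d}x$. For a positive function $f$ on $K$, put $\tilde a=a-I(af)/I(f)$ and $\tilde m=m-I(mf)/I(f)$, with the convention $0/0=0$. Define
$$
\psi(f)=\int\tilde a\tilde mf\,{\rm d}x=\int amf\,{\rm d}x-\int\frac{I(af)I(mf)}{I(f)}\,{\rm d}t .
$$
Thus $\Psi=\psi(f)/\int f\,{\rm d}x$ when $f=\exp(q+W)$.

Let ${\rm var}_f$ and ${\rm cov}_f$ refer to the density proportional to $f$, so that ${\rm var}_1$ refers to the uniform density. Define
$$
D(t)=I(1)\,{\rm var}_1(a\mid t)\,{\rm var}_1(m\mid t),\qquad \Delta(v)=\int D(t)\,{\rm d}t .
$$
These quantities do not involve $W$. Since $I(f)\,{\rm var}_f(a\mid t)=\min_uI\{(a-u)^2f\}$, we have, for $|\log f|\leq C$,
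$$
cD(t)\leq I(f)\,{\rm var}_f(a\mid t)\,{\rm var}_f(m\mid t)\leq CD(t). \tag{A1}
$$

**LEMMA A1.** *Let $a$, $m$, $b$ and $\log f$ be regular.*

(a) *For all $t$, all nonzero $u\in\mathbb R^l$ and all real $\vartheta$, $|I\{\cos(u^{\rm T}z+\vartheta)b\}(t)|\leq C/|u|$.*

(b) *For all $\lambda>0$ and all measurable real functions $\vartheta(z)$,*
$$
\Big|\int\cos\{\lambda t_{k+1}+\vartheta(z)\}\,b\tilde a\tilde mf\,{\rm d}x\Big|\leq C/\lambda .
$$

(c) *The quantities $\psi(f)$ and $\Delta$ are Lipschitz in $\Gamma$, and in $(a,m,f)$ with respect to the supremum norm on $K$. The function $R$ is Lipschitz in $\beta$.*

*Proof.* Each line parallel to $u$ meets a section of $K$ in an interval. Integration by parts on these intervals gives (a).

For fixed $z$, the function $b(\cdot,z)$ is Lipschitz on a bounded convex set and zero outside it. Hence
$$
\int|b(x'+\delta,z)-b(x',z)|\,{\rm d}x'\leq C|\delta| .
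$$
It follows that, for any measurable $e(z)$ with $|e|\leq1$,
$$
\int|I(eb)(t+\delta)-I(eb)(t)|\,{\rm d}t\leq C|\delta| . \tag{A2}
$$
It also follows that replacing $\Gamma$ by $\Gamma'$ changes $I(b)$ by at most $C|\Gamma-\Gamma'|$ in $L_1$.

For a polynomial $F$, the map $(u_0,u_1,\ldots)\mapsto u_0F(u_1/u_0,u_2/u_0,\ldots)$ has bounded gradient on the convex cone $\{|u_j|\leq Cu_0\}$, and so is Lipschitz there. The functions $I(\tilde a\tilde mf)$, $D$ and $J=I(eb\tilde a\tilde mf)$ are all of this form, with $u_0=I(f)$ or $I(1)$ and with the other arguments of the type appearing in (A2). This proves (c) for $\psi$ and $\Delta$. The argument for $R$ is the same, with $a=m$ and $k$ conditioning variables.

We also obtain $\int|J(t+\delta)-J(t)|\,{\rm d}t\leq C|\delta|$. Shifting $t_{k+1}$ by $\pi/\lambda$ shows that the integrals of $J$ against $\cos(\lambda t_{k+1})$ and $\sin(\lambda t_{k+1})$ are $O(1/\lambda)$. Taking $e=\cos\vartheta$ and $e=\sin\vartheta$ gives (b). $\square$

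**LEMMA A2.** *Let $\xi_1,\ldots,\xi_N$ be independent standard normal vectors in $\mathbb R^2$, and let $L_1,\ldots,L_N$ be any affine functions of $\xi=(\xi_1,\ldots,\xi_N)$. Let $B_1,\ldots,B_N$ be symmetric $2\times2$ matrices whose off-diagonal entries are at least $\tau>0$. Then, for an absolute constant $C$,*
$$
{\rm pr}\{|\xi_i^{\rm T}B_i\xi_i-L_i(\xi)|\leq\epsilon\ \ (i=1,\ldots,N)\}\leq(C\epsilon/\tau)^{N/4}.
$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. Then $U=\xi-\xi'$ and $V=\xi+\xi'$ are independent. If both $\xi$ and $\xi'$ satisfy the inequalities, then
$$
|U_i^{\rm T}B_iV_i-L_i(U)+L_i(0)|\leq2\epsilon\qquad(i=1,\ldots,N).
$$
Given $U$, these events are independent, and the $i$th has probability at most
$$
\min(1,2\epsilon/|B_iU_i|)\leq(2\epsilon/|B_iU_i|)^{1/2}.
$$
The first coordinate of $B_iU_i$ is centred normal with standard deviation at least $\tau$, so $E(|B_iU_i|^{-1/2})\leq C\tau^{-1/2}$. As the $U_i$ are independent, the square of the required probability is at most $(C\epsilon/\tau)^{N/2}$. $\square$

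In the next two lemmas, probabilities refer to the process $W$.

**LEMMA A3.** *Fix $C_0>0$. Let $\theta\in\Theta$, and let $v_1,\ldots,v_N\in[-M,M]^l$ satisfy $\Delta(v_i)\geq1/(2N)$ and $|v_i-v_j|\geq N^{-3}$ for $i\neq j$. For all large $N$, uniformly in these choices,*
$$
{\rm pr}\{\|W\|_{\rm L}\leq M,\ |\Psi(\beta,v_i)|\leq C_0N^{-r}\ \ (i=1,\ldots,N)\}\leq(CN^{-2})^N,
$$
*where $C$ may also depend on $C_0$.*

*Proof.* Put $\lambda=N^{16}$ and $\eta=N^{-16\kappa-3}$, so that $N^{-r}=\eta^2N^{-9}$. Because $\cos^2+\sin^2=1$, we can choose nonrandom $\vartheta_i\in\{0,\pi/2\}$ such that, at $v=v_i$,
$$
\int\cos^2(\lambda t_{k+1}+\vartheta_i)D(t)\,{\rm d}t\geq1/(4N). \tag{A3}
$$
Let $w_i(x)=\cos\{\lambda(x_{k+1}+v_i^{\rm T}z)+\vartheta_i\}$.

We first separate these ripples from $W$. The $2N$ functions $\eta w_ia$ and $\eta w_im$ have norms in $\mathcal H$ at most $C\eta\lambda^\kappa=CN^{-3}$. Their Gram matrix $G$ therefore satisfies $G\leq I_{2N}$ for large $N$. Each $b\in\mathcal H$ corresponds to a normal variable in the closed linear span of the process whose covariance with $W(x)$ is $b(x)$. Take these variables for our $2N$ functions, and add an independent centred normal vector with covariance matrix $I_{2N}-G$. The result is a standard normal vector $\xi=(\xi_1,\ldots,\xi_N)$, with $\xi_i\in\mathbb R^2$. Write
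$$
W=W_0+\phi,\qquad \phi=\eta\sum_{j=1}^Nw_jb_j,\qquad b_j=\xi_{j1}a+\xi_{j2}m .
$$
The process $W_0$ is uncorrelated with $\xi$, and hence independent of it.

The event $\max_j|\xi_j|>N$ has probability at most $N\exp(-N^2/2)$, which is negligible relative to the asserted bound. Outside this event, $|\phi|\leq C\eta N^2$ and $\|\phi\|_{\rm L}\leq C\eta\lambda N^2\leq1$. We may therefore condition on a path $W_0$ with $\|W_0\|_{\rm L}\leq M+1$ and consider only $\max_j|\xi_j|\leq N$. Put $f=\exp(q+W_0)$, and compute $\tilde a$ and $\tilde m$ from this $f$.

Subtracting functions of $t$ from $a$ and $m$ does not change $\psi$, and $I(\tilde af)=I(\tilde mf)=0$. Hence, for $u=\exp(\phi)-1$,
$$
\psi\{f(1+u)\}=\psi(f)+\int u\tilde a\tilde mf\,{\rm d}x-\int\frac{I(u\tilde af)I(u\tilde mf)}{I\{(1+u)f\}}\,{\rm d}t .
$$
Expanding in $\phi$ gives
$$
\psi(fe^\phi)=\psi(f)+\int\phi\tilde a\tilde mf\,{\rm d}x+\frac12\int\phi^2\tilde a\tilde mf\,{\rm d}x-\int\frac{I(\phi\tilde af)I(\phi\tilde mf)}{I(f)}\,{\rm d}t+O(\eta^3N^6). \tag{A4}
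$$
The remainder is $O(\eta^2N^{-9})$, and the sum of the first two terms is affine in $\xi$. We evaluate the other two terms at $v=v_i$. In the corresponding coordinates $(t,z)$,
$$
w_j=\cos\{\lambda t_{k+1}+\lambda(v_j-v_i)^{\rm T}z+\vartheta_j\}.
$$

Consider the fourth term of (A4). For $j\neq i$ the frequency in $z$ is at least $N^{13}$, while $\|b_j\|_{\rm L}\leq CN$ and $a-\tilde a$ is a bounded function of $t$. Lemma A1(a) thus gives
$$
I(\phi\tilde af)=\eta w_iI(b_i\tilde af)+O(\eta N^{-11}),
$$
and the same holds with $\tilde m$ in place of $\tilde a$. Both the left-hand side and the leading term are bounded in absolute value by $C\eta N^2I(f)$. The integral in the fourth term is therefore $\eta^2\xi_i^{\rm T}B_i\xi_i+O(\eta^2N^{-9})$, where the symmetric matrix $B_i$ is defined by
$$
\xi_i^{\rm T}B_i\xi_i=\int w_i^2\,I(f)\,{\rm cov}_f(b_i,a\mid t)\,{\rm cov}_f(b_i,m\mid t)\,{\rm d}t .
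$$
By (A1) and (A3), its off-diagonal entry satisfies
$$
\frac12\int w_i^2\,I(f)\{{\rm var}_f(a\mid t)\,{\rm var}_f(m\mid t)+{\rm cov}_f(a,m\mid t)^2\}\,{\rm d}t\geq c/N .
$$

For the third term, expand $\phi^2$ and use
$$
2w_jw_{j'}=\cos\{\lambda(v_j-v_{j'})^{\rm T}z+\vartheta_j-\vartheta_{j'}\}+\cos\{2\lambda t_{k+1}+\vartheta(z)\},
$$
where $\vartheta(z)$ depends on $i$, $j$ and $j'$. Integrated against $b_jb_{j'}\tilde a\tilde mf$, the second cosine contributes $O(N^{-14})$ by Lemma A1(b). When $j\neq j'$, the first contributes $O(N^{-11})$ by Lemma A1(a). Summing over the $N^2$ pairs, we find that the third term is
$$
\frac{\eta^2}4\sum_{j=1}^N\int b_j^2\tilde a\tilde mf\,{\rm d}x+O(\eta^2N^{-9})=\eta^2\,{\rm tr}(A_i\Xi)+O(\eta^2N^{-9}).
$$
Here $\Xi=\sum_j\xi_j\xi_j^{\rm T}$, and $A_i$ is a bounded matrix that does not depend on $\xi$. The entries of $\Xi$ are at most $N^3$ in absolute value, so rounding them to multiples of $N^{-9}$ leaves at most $CN^{36}$ possibilities.

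The event in the lemma thus implies that, for one of these rounded values,
$$
|\xi_i^{\rm T}B_i\xi_i-L_i(\xi)|\leq CN^{-9}\qquad(i=1,\ldots,N),
$$
where the affine functions $L_i$ are determined by $W_0$ and the rounded value. By Lemma A2 with $\tau=c/N$, the conditional probability is at most $CN^{36}(CN^{-8})^{N/4}$. This is at most $(CN^{-2})^N$ for a larger $C$. $\square$

**LEMMA A4.** *For almost every $W$ and every $M$, there is an $N_0=N_0(M,W)$ such that, for all $N\geq N_0$ and all $\theta\in\Theta$, the set*
$$
\{v\in[-M,M]^l:\ \Delta(v)\geq1/N,\ |\Psi(\beta,v)|\leq N^{-r}\} \tag{A5}
$$
*has Lebesgue measure less than $1/N$.*

*Proof.* A ball of $C^s$ can be covered by $\exp(C\epsilon^{-p/s})$ balls of radius $\epsilon$ in the supremum norm on $K$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Since $s=pr$, the set $\Theta$ contains a nonrandom $N^{-r}$-net with at most $\exp(CN)$ points. If $\|W\|_{\rm L}\leq M$ and $N$ is large, Lemma A1(c) shows that (A5) is contained in
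$$
Z=\{v\in[-M,M]^l:\ \Delta(v)\geq1/(2N),\ |\Psi(\beta,v)|\leq C_0N^{-r}\},
$$
computed at a nearest point of the net, for a suitable constant $C_0$.

Fix a point of the net. Let $S$ be the Lebesgue measure of the set of $(v_1,\ldots,v_N)\in Z^N$ whose pairwise distances are at least $N^{-3}$, and set $S=0$ if $\|W\|_{\rm L}>M$. Fubini's theorem and Lemma A3 give $E(S)\leq(CN^{-2})^N$.

Now suppose that $\|W\|_{\rm L}\leq M$ and that $Z$ has measure at least $1/N$. When the $v_i$ are chosen successively, the earlier choices exclude a volume of at most $CN^{1-3l}\leq1/(2N)$. Hence $S\geq(2N)^{-N}$. By Markov's inequality, this event has probability at most $(C/N)^N$.

After multiplication by the size of the net, these probabilities are still summable in $N$. The Borel–Cantelli lemma proves the assertion for almost every path with $\|W\|_{\rm L}\leq M$. Finally, let $M$ run through the integers. Every path has finite norm, and the assertion for one $M$ implies it for all smaller $M$. $\square$

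### *Proof of Theorem 1*

Take $W$ for which Lemma A4 holds for every $k\leq p-2$. For each $\epsilon>0$, the set of $v\in[-M,M]^l$ with $\Psi(\beta,v)=0$ and $\Delta(v)\geq\epsilon$ is contained in (A5) for all large $N$, and so is null. Thus, for almost every $v$, $\Psi(\beta,v)=0$ implies $\Delta(v)=0$. By (A1), this means that the product of the conditional variances vanishes almost surely. The converse follows from the Cauchy–Schwarz inequality. This proves (i).

The function $a(x)=x_p$ is nonconstant on every section of positive volume. Hence $\Delta(v)=0$ forces $m$ to be constant on almost every section. By continuity, $\nabla m(x)$ then lies in the span of $\gamma$ for all $x\in K$. If this happens for two vectors $v$, the gradient lies in the span of $\beta$, and convexity of $K$ gives $R(\beta)=0$. When $R(\beta)>0$ there is therefore at most one $v$ with $\Delta(v)=0$, and (ii) follows from (i).

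The upper bound in (2) holds because
$$
\Psi^2\leq{\rm var}(a)\,E\{{\rm var}(m\mid\gamma^{\rm T}X)\}\leq CR(\beta).
$$
For the lower bound, suppose that $R(\beta)>0$, and increase $M$ so that $\|a\|_s\leq M$. Let $\epsilon$ be the largest distance from $\nabla m(x)$ to the span of $\beta$ over $x\in K$, attained at $x_0$. Then $\epsilon\leq C$, and $R(\beta)\leq C\epsilon^2$ by convexity.

Modulo the span of $\beta$, write $\nabla m(x_0)$ as $(0,G_1,G_2^{\rm T})^{\rm T}$, with $G_1\in\mathbb R$ and $G_2\in\mathbb R^l$. Then $|G_1|+|G_2|\geq\epsilon$, and the derivative of $m$ at $x_0$ with respect to $z$, with $t$ held fixed, is $G_2-G_1v$. Its norm is at least $c\epsilon$ on a subset $\mathcal V$ of $[0,1]^l$ of measure at least $1/2$. Indeed, if $|G_1|\leq\epsilon/(2+2l^{1/2})$ the norm is at least $\epsilon/2$ throughout the cube, and otherwise it can be less than $c\epsilon$ only on a ball of radius $c(2+2l^{1/2})$.

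Let $v\in\mathcal V$. Since $\nabla m$ is Lipschitz and $K$ is convex with nonempty interior, $K$ contains a ball of radius $c\epsilon$ near $x_0$ on which the derivative of $m$ in one fixed $z$-direction is at least $c\epsilon$. In the coordinates $(t,z)$, this ball contains a product of two balls with radii $c\epsilon$. For $t$ in the first of them,
$$
I(1)\,{\rm var}_1(m\mid t)\geq c\epsilon^{l+4},\qquad I(1)\,{\rm var}_1(a\mid t)\geq c\epsilon^{l+2}.
$$
As $I(1)\leq C$, we obtain
$$
\Delta(v)\geq c\epsilon^{k+2l+7}\geq c\epsilon^{2p+6}\geq c_1R(\beta)^{p+3}
$$
for a constant $c_1>0$.

Apply Lemma A4 with the smallest integer $N$ that is at least $N_0$, $4$ and $c_1^{-1}R(\beta)^{-p-3}$. Then $|\Psi(\beta,v)|>N^{-r}$ on a subset of $\mathcal V$ of measure at least $1/4$, so $Q(\beta)\geq N^{-2r}/4$. Since $R$ is bounded, $N\leq C(M,W)R(\beta)^{-p-3}$, and (2) follows. $\square$

### *Proof of Theorem 2*

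Take $W$ for which Theorem 1 holds under every ordering of the covariates. Constants may now depend on $W$. Let $e_n$ be the supremum of $|\hat\Psi-\Psi|$ over all $k\leq p-2$, all orderings, and $(\beta,v)$ in a fixed bounded set. We first show that
$$
E(e_n)\leq Ch. \tag{A6}
$$

Write $P_n$ and $P$ for the empirical and population measures. The cubes divide $K$ into at most $Ch^{-(p-1)}$ cells $A$. Let $\hat a_A$ and $a_A$ be the empirical and population means of $a$ on $A$, defined as zero for cells of zero mass. Then
$$
\hat\Psi=P_n(ag)-\sum_A\hat a_AP_n(g1_A).
$$
Let $\Psi_h$ be the same expression with $P$ and $a_A$ in place of $P_n$ and $\hat a_A$.

With $f$ the density of $X$, let $\mu_0=I(f)$ and $\mu_1=I(af)$, and let $\bar\mu_0$ and $\bar\mu_1$ be their averages over the cubes. On the cube corresponding to $A$,
$$
|\mu_1-a_A\mu_0|\leq|\mu_1-\bar\mu_1|+C|\mu_0-\bar\mu_0| .
$$
Since $m$ is bounded, integration and (A2) give $|\Psi_h-\Psi|\leq Ch$.

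Next, $|P(g1_A)|\leq CP(A)$ and
$$
P(A)(\hat a_A-a_A)=(P_n-P)(a1_A)-\hat a_A(P_n-P)(1_A).
$$
Consequently $|\hat\Psi-\Psi_h|$ is at most
$$
|(P_n-P)(ag)|+C\sum_A\{|(P_n-P)(g1_A)|+|(P_n-P)(a1_A)|+|(P_n-P)(1_A)|\}.
$$
The cells are cut from $K$ by at most $2p$ half-spaces, so they belong to a fixed Vapnik–Chervonenkis class. Over such a class, $E\{\sup_A|(P_n-P)(b1_A)|\}\leq C\{P(b^2)/n\}^{1/2}$ for any square-integrable $b$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). As $h^{-(p-1)}n^{-1/2}=h$, this proves (A6).

On the event $ne_n^2<\alpha_n$ we have ${\rm VIC}(d)<(d+1)\alpha_n$, so no $k>d$ is selected. For $k<d$, (2) gives
$$
{\rm VIC}(k)\geq n\rho^\zeta/(2C)-\alpha_n .
$$
This is at least $p\alpha_n>{\rm VIC}(d)$ when $n\rho^\zeta\geq2C(p+1)\alpha_n$. By (A6) and Markov's inequality, the event fails with probability at most $Ch(n/\alpha_n)^{1/2}$, which is the bound in (i). For a fixed regression, $\rho>0$ by Lemma A1(c) and compactness, so (3) gives consistency.

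For (ii), let $\beta_{(k)}$ be the limit of $\hat\beta_{(k)}$ for $k<d$. Then $R(\beta_{(k)})>0$, so $\Psi(\beta_{(k)},v_k)\neq0$ for almost every $v_k$ by Theorem 1(ii). By (A6) and Lemma A1(c), the criterion at $k$, divided by $n$, converges in probability to a positive constant. At $k=d$ the criterion equals $d\alpha_n+O_{\rm p}(nh^2)=d\alpha_n+o_{\rm p}(\alpha_n)$, and for $k>d$ it is at least $(d+1)\alpha_n$. $\square$

### *Proof of Proposition 1*

For (i), let $S$ be the given subspace. For a unit vector $u\in S^\perp$, put
$$
F(u)=E[m(X)\{X-E(X\mid P_SX,u^{\rm T}X)\}].
$$
Then $F(u)$ is orthogonal to $S$ and to $u$, and $F(-u)=F(u)$. The map $F$ is continuous by Lemma A1(c), applied after reordering the covariates where necessary. If it had no zero, $F/|F|$ would be an even map from the unit sphere of $S^\perp$ to itself, and the maps
$$
u\mapsto u\cos\vartheta+\{F(u)/|F(u)|\}\sin\vartheta\qquad(0\leq\vartheta\leq\pi/2)
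$$
would join it to the identity. This is impossible, because an even self-map of a sphere of positive dimension has even degree (Hatcher, 2002, § 2.2).

For the remaining parts we use the fact that, on a convex support, the structural dimension of a smooth $m$ is the dimension of the span of its gradients.

For (ii), take $m(x)=\chi(x_1,\ldots,x_{k+1})$, where $\chi$ is infinitely differentiable with compact support in the interior of the projection of $K$. The requirements are finitely many homogeneous linear equations in $\chi$, so they have a nonzero solution. A nonzero function with compact support is not constant along any direction, so the structural dimension is $k+1$.

For (iii), choose in the same way a nonzero function $\chi(x_1,\ldots,x_k)$ such that $E(\chi aX)=0$ for each given $a$, and put $m(x)=\chi(x_1,\ldots,x_k)x_{k+1}$. Its gradients span the first $k+1$ coordinate axes. If $T$ contains the first $k$ axes, spherical symmetry gives
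$$
m(X)-E(m\mid P_TX)=\chi(X_1,\ldots,X_k)\,(X-P_TX)_{k+1},
$$
which is orthogonal to each $a(X)$. $\square$
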